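# LINEAR VERSUS FRACTIONAL PARAMETRIC ANALYSIS: WORST-CASE AND SMOOTHED BREAKPOINT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear fractional programs with one right-hand-side parameter, nonempty bounded feasible regions and a positive denominator. We ask how many pieces the optimal value function can have when parametric analysis of the auxiliary linear program is easy. Suppose that the auxiliary value has at most $p$ pieces whenever only the right-hand side varies, and at most $q$ whenever only Dinkelbach's parameter varies, where $p,q\ge2$. With $S=\max(p,q)$ and $h=\lfloor\min(p,q)/2\rfloor$, the worst case lies between $\lfloor S/(5h)\rfloor^h$ and $(49S/h)^h$. It is $2^{\Theta(p)}$ when $p=q$, even for programs with $O(p)$ variables and constraints. Adding one uniformly distributed constant to the numerator gives a bound on the expected number of pieces that is linear in $p$ and $q$. Its coefficients depend on the size of the shadow prices relative to the perturbation and, logarithmically, on the spread of the denominator.

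## Introduction

A linear fractional program maximizes the ratio of two affine functions $n(x)$ and $d(x)$ over a polyhedron. Its value is the number $k$ for which the auxiliary linear program with objective $n(x)-kd(x)$ has value zero [6]. When the right-hand side depends on a scalar $\theta$, the auxiliary problem therefore has two parameters, and varying either one alone is ordinary parametric linear programming. We ask: *if all of these one-parameter linear problems have few breakpoints, must the fractional problem have few as well?*

The question comes from Bitran and Magnanti [2, section 4], who describe two ways of responding to a change in $\theta$. One restores feasibility with $k$ frozen and corrects $k$ afterwards. The other, their primal-dual algorithm, moves $\theta$ and $k$ together so that the basis is always optimal. They prove that this algorithm is finite under nondegeneracy and propose it for branch and bound, but they do not compare the work along the two routes. Wolf [15] gives another parametric procedure based on a linear auxiliary program.

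Known lower bounds do not settle the comparison. Murty [11] shows that a parametric linear program can require exponentially many bases; see Black and Xue [3] and Nemesch et al. [12] for recent work. Fractional programs inherit such examples, but in them the linear problem is already hard.

The closest earlier work is geometric. The optimality regions of a linear program with one objective parameter and one right-hand-side parameter are rectangles; see Ghaffari-Hadigheh, Ghaffari-Hadigheh and Terlaky [8]. Ahlswede and Yudin [1] and Tóth [14] bound the size of a partition into rectangles in terms of the number met by an axis-parallel line, and their results already imply that some bound on the fractional problem exists. Damásdi et al. [5] find a binomial threshold for covering staircases by rectangles. Chazelle, Edelsbrunner and Guibas [4] and Lagarias, Luo and Padrol [10] construct three-dimensional polytopes that are exponentially larger than all of their shadows. We borrow the idea of recursive nesting from this literature. However, not every partition comes from a linear program, and we shall see that general partitions can have a larger order of growth. Moreover, the fractional problem visits only the rectangles along one curve. To our knowledge, the comparison made here has not been studied.

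Section 1 describes the rectangles. Section 2 proves an upper bound, and section 3 gives programs in two variables that match it up to a constant in the base of the exponential. In particular, for fixed $q\ge2$ the worst case has exact order $p^{\lfloor q/2\rfloor}$, and the same holds with $p$ and $q$ exchanged. Section 4 obtains the exponential gap with linearly many variables and constraints and applies it to branch and bound. Section 5 shows that one random coefficient removes the gap, with a bound that is sharp up to a constant factor when the denominator has bounded spread.

## 1. The Auxiliary Problem and Its Tiles

Let $n(x)=c_0+cx$ and $d(x)=d_0+dx$, and for $0\le\theta\le1$ put

$$v(\theta)=\max\{n(x)/d(x):x\in F(\theta)\},\qquad F(\theta)=\{x\ge0:Ax\le b+\theta y\}.\tag{P}$$

Throughout, every $F(\theta)$ is nonempty and bounded, and $0<d_{\min}\le d(x)\le d_{\max}$ on these sets. The auxiliary problem is

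$$w(\theta,k)=\max\{n(x)-kd(x):x\in F(\theta)\}.\tag{A}$$

The function $w$ is concave in $\theta$ and convex in $k$. Its slopes in $k$ lie in $[-d_{\max},-d_{\min}]$, and $v(\theta)$ is the unique root of $w(\theta,\cdot)$.

We say that (P) has **type $(p,q)$** if $w(\cdot,k)$ has at most $p$ affine pieces for every real $k$, and $w(\theta,\cdot)$ has at most $q$ for every $\theta\in[0,1]$. Let $N$ be the least number of closed intervals covering $[0,1]$ on each of which $v$ is a ratio of affine functions with positive denominator. Let $N^*(p,q)$ be the supremum of $N$ over programs of type $(p,q)$, of any size. A **breakpoint** of a function of one variable is an interior point where it is not differentiable. Thus $v$ has at most $N-1$ breakpoints.

### Tiles

A function of $(\theta,k)$ is *bi-affine* if it is affine in each variable separately. By a **saddle function** we mean a continuous function on a product of two closed intervals that is concave in $\theta$, convex in $k$, and bi-affine on each cell of a finite grid. We draw $\theta$ horizontally. The **transpose** $-w(k,\theta)$ of a saddle function is again a saddle function.

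The value of (A) is a saddle function. Indeed, each basis of $[A,I]$ is primal feasible on a closed interval of $\theta$ and dual feasible on a closed interval of $k$, and it gives a bi-affine formula for $w$ on their product. These finitely many products cover $[0,1]\times R$.

A **tile** is the union of all closed cells on which $w$ is given by one bi-affine function. A tile *meets* a row or column of the grid if it contains one of its cells.

**Lemma 1.1:** Every tile of a saddle function $w$ is a rectangle. If each $w(\cdot,k)$ has at most $p$ pieces and each $w(\theta,\cdot)$ at most $q$, then each row meets at most $p$ tiles and each column at most $q$.

**Proof:** For the tile with formula $g$, put

$$\Theta_g=\{\theta:g(\theta,\cdot)\le w(\theta,\cdot)\},\qquad K_g=\{k:w(\cdot,k)\le g(\cdot,k)\}.$$

These are closed intervals, by concavity and convexity respectively, and $w=g$ on their product. An affine piece of a convex function lies below it, and one of a concave function lies above it. Hence the product contains every cell on which $w=g$. Conversely, if the interior of the product intersects a cell, then $w=g$ on an open subset of that cell and so on all of it. The tile is therefore $\Theta_g\times K_g$.

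Two distinct bi-affine functions coincide on at most one horizontal line. So for all but finitely many $k$ in a row, distinct tiles of the row give distinct pieces of $w(\cdot,k)$. Columns are treated in the same way. //

**Lemma 1.2:** $N$ is at most the number of tiles of $w$.

**Proof:** On a tile, $w=n_g(\theta)-kd_g(\theta)$ with $n_g,d_g$ affine and $d_g\ge d_{\min}$. The point $(\theta,v(\theta))$ lies in the tile exactly when $\theta\in\Theta_g$ and $n_g(\theta)/d_g(\theta)\in K_g$. The ratio is monotone, so these $\theta$ form a closed interval. //

### Pivots

A procedure that maintains an optimal basis for (P) makes at least $N-1$ basis changes, because each basis is optimal on an interval and gives one ratio there. The algorithm of [2] makes exactly $N-1$ pivots in $(0,1)$ if, at each pivot, just one primal or dual feasibility condition holds with equality.

To see this, note that $v'=\pi y/d(x)$, where $\pi$ is the vector of simplex multipliers for (A) at $k=v(\theta)$. A dual pivot in row $i$ keeps $x$ and changes $\pi y$ by a nonzero multiple of $(B^{-1}y)_i\ne0$, where $B$ is the basis. A primal pivot occurs when a reduced cost $\bar c_j-v(\theta)\bar d_j$ crosses zero, so that $v'\ne0$ and $\bar d_j\ne0$. It keeps $\pi$ and, its step being positive, changes $d(x)$. Either pivot produces a breakpoint.

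## 2. An Upper Bound

We use the following theorem of Frankl [7], also proved by Kalai [9].

> Suppose that finite sets $X_i,Y_i$, for $1\le i\le M$, satisfy $|X_i|\le a$, $|Y_i|\le a'$, $X_i\cap Y_i=\emptyset$, and $X_i\cap Y_j\ne\emptyset$ whenever $i<j$. Then $M\le\binom{a+a'}{a'}$.

**Theorem 2.1:** Let $s=\min(p,q)\ge2$, $S=\max(p,q)$ and $h=\lfloor s/2\rfloor$. For a program of type $(p,q)$, the number of tiles, and hence $N$, is at most

$$4sh\binom{S+h-1}{h}\le\Big(\frac{49S}{h}\Big)^h.\tag{2.1}$$

**Proof:** Restrict $k$ to a compact interval $K$ with all grid values in its interior. We use only that $w$ is a saddle function, so after transposing we may assume that $q=s$ and $p=S$.

Call a tile *high* if it is among the top $h$ tiles of some column, and *low* if it is among the bottom $h$ tiles of some column. We first count the high tiles.

For each height at which a high tile has its upper side, choose one such tile. List the chosen tiles as $R_1,\dots,R_M$ by decreasing height. Let $X_i$ consist of the tiles meeting the top row of $R_i$. Let $Y_i$ consist of the tiles above $R_i$ in a column where $R_i$ is among the top $h$. Then $|X_i|\le p$, $|Y_i|\le h-1$ and $X_i\cap Y_i=\emptyset$. If $i<j$, the cell in the top row of $R_i$ and the column chosen for $R_j$ lies above $R_j$, so its tile belongs to $X_i\cap Y_j$. Hence $M\le\binom{p+h-1}{h-1}$. At most $p$ tiles have their upper sides at one height, so there are at most

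$$p\binom{p+h-1}{h-1}=h\binom{p+h-1}{h}\tag{2.2}$$

high tiles. The same bound holds for low tiles.

Next we claim that if any tile has its right side at $\theta^*$, then some high or low tile has a vertical side at $\theta^*$. This is clear at the right end of the domain. Otherwise, let $\Delta(k)$ be the slope of $w(\cdot,k)$ in the column to the left of $\theta^*$ minus its slope in the column to the right. The function $\Delta$ is continuous, piecewise affine and nonnegative. It vanishes on the closed $k$-range of any tile that crosses $\theta^*$. It is not identically zero, since bi-affine functions with the same values and $\theta$-slopes along a vertical segment are equal.

Let $k^*$ be the largest maximizer of $\Delta$. No tile whose $k$-range contains $k^*$ crosses $\theta^*$. There are two cases.

(i) $k^*$ is an endpoint of $K$. Then the top or bottom tile of the left column has a side at $\theta^*$.

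(ii) $k^*$ is interior to $K$. Then $\Delta$ is not affine near $k^*$, so in one of the two columns two tiles abut at height $k^*$. Both have a side at $\theta^*$. If the upper one has rank $j$ from the top, the lower one has rank at most $q-j$ from the bottom. Since $\min(j,q-j)\le h$, one of them is high or low.

This proves the claim. The right sides of tiles thus occur at a number of values $\theta^*$ that is at most four times (2.2), and at most $q$ tiles end at each value. This gives the first bound. The second follows from $4sh\le4h(2h+1)\le12^h$ and $\binom{S+h-1}{h}\le(3eS/(2h))^h$. //

**Example:** The theorem fails for general partitions into rectangles. Cut a square into $m$ vertical strips. Cut each strip into a top, a bottom and a thin middle band, with the bands at disjoint heights, and cut each band into $m$ pieces side by side. Each column meets 3 rectangles and each row at most $2m-1$, yet there are more than $m^2$ rectangles. For $q=3$, the bound (2.1) is linear in $p$.

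## 3. Programs with Many Breakpoints

We first construct saddle functions and then convert them into programs. Each stage of the construction multiplies the number of breakpoints along the diagonal by $r$, while adding fewer than $5r$ on a horizontal line and only two on a vertical line.

### Frames and Blocks

Let $V(k)=\min(k,1-k)$. A **block** is a saddle function $G$ on $[0,1]^2$ such that $G(\theta,0)=G(\theta,1)=0$ and both $G(0,\cdot)$ and $G(1,\cdot)$ are multiples of $V$.

Fix $r\ge1$ and nodes $0=z_0<z_1<\dots<z_{5r}=1$. For $1\le j\le r$ let $I_j=[l_j,u_j]=[z_{5j-3},z_{5j-2}]$. Define

$$\varphi_i(k)=\begin{cases}|k-\tfrac12|&\text{if 5 divides } i,\\[2pt] \tfrac12|k-l_j|+\tfrac12|k-u_j|&\text{if }5j-4\le i\le5j-1,\end{cases}$$

and $\psi_i(k)=\varphi_i(k)-(1-k)\varphi_i(0)-k\varphi_i(1)$. For a constant $\Omega\ge1$, define two **frames** by linear interpolation in $\theta$ between the values

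$$f^{\rm out}(z_i,k)=\varphi_i(k)-\Omega z_i^2\quad(k\in R),\qquad f^{\rm in}(z_i,k)=\Omega^i\psi_i(k)\quad(0\le k\le1).$$

Both are convex in $k$. The differences $\varphi_i-\varphi_{i+1}$ are bounded, so for large $\Omega$ the $\theta$-slope of $f^{\rm out}$ drops by at least 1 at each interior node.

Each $-\psi_i$ is concave, piecewise affine, zero at 0 and 1, and positive in between. Hence $C_1V\le-\psi_i\le C_2V$ for positive constants $C_1,C_2$. If $\delta_-$ and $\delta_+$ are the gaps on either side of $z_i$, the $\theta$-slope of $f^{\rm in}$ drops there by at least

$$\Omega^iV(k)\Big[\frac{\Omega C_1}{\delta_+}-C_2\Big(\frac1{\delta_-}+\frac1{\delta_+}\Big)\Big],$$

which is at least $V(k)$ for large $\Omega$. Fix such an integer $\Omega$. Both frames are now saddle functions, both are bi-affine on each square $I_j\times I_j$, and $f^{\rm in}$ is a block.

Let $T_j$ be 0 to the left of $I_j$, 1 to its right, and the increasing affine map onto $[0,1]$ on $I_j$. Let $\chi_j$ be the piecewise affine function equal to 1 at the nodes $l_j,u_j$ and to 0 at all other nodes. For a block $G$ put

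$$E[G](\theta,k)=\sum_{j=1}^r\chi_j(\theta)\,G(T_j\theta,T_jk).$$

The $j$th term vanishes outside $[z_{5j-4},z_{5j-1}]\times I_j$.

**Lemma 3.1:** Let $f$ be either frame and let $G$ be a block. Then $H=f+\varepsilon E[G]$ is a saddle function for all $\varepsilon>0$ below a threshold depending only on $f$ and a Lipschitz constant of $G$. It is a block if $f=f^{\rm in}$. If $G$ has at most $a$ breakpoints on each horizontal line and at most $a'\ge1$ on each vertical line, then $H$ has at most $a+5r-1$ and $a'+2$, respectively.

**Proof:** Where $\chi_j$ varies, $T_j\theta$ is constant. So $E[G]$ is continuous and bi-affine on the cells of a finite grid. Its slopes are bounded in terms of the nodes and the Lipschitz constant of $G$.

Fix $k\in I_j$. The function $E[G](\cdot,k)$ is concave between consecutive nodes. At each interior node the slope of $f(\cdot,k)$ drops by at least $\min_{I_j}V>0$. Thus $H(\cdot,k)$ is concave for small $\varepsilon$. Its breakpoints are nodes or come from one copy of $G$. For $k$ outside every $I_j$ we have $H=f$.

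Fix $\theta\in[z_{5j-4},z_{5j-1}]$. The function $E[G](\theta,\cdot)$ is convex on $I_j$ and zero elsewhere. The only breakpoints of $f(\theta,\cdot)$ are $l_j$ and $u_j$, where its slope rises by at least 1. Thus $H(\theta,\cdot)$ is convex for small $\varepsilon$ and has at most $a'+2$ breakpoints. For the remaining $\theta$ we have $H=f$, with at most three breakpoints.

Finally, $E[G]$ vanishes on the boundary of the unit square, so $H$ is a block when $f$ is. //

Choose a positive convex piecewise affine function $\alpha$ with exactly $m$ breakpoints, all in $[\frac14,\frac13]$. Starting from the **seed** $G_1$, define blocks

$$G_1(\theta,k)=-\alpha(\theta)V(k),\qquad G_{t+1}=f^{\rm in}+\varepsilon E[G_t],\tag{3.1}$$

with $\varepsilon$ small enough at each stage. By Lemma 3.1, $G_t$ has at most

$$m+(t-1)(5r-1)\quad\text{and}\quad2t-1\tag{3.2}$$

breakpoints on horizontal and vertical lines, respectively.

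Call an interval $I\subseteq[0,1]$ a **leaf** of a function if, after rescaling $I\times I$ to the unit square, the function there is a bi-affine function plus a positive multiple of the seed or of its transpose. By induction, $G_t$ and its transpose have $r^{t-1}$ disjoint leaves.

### From Saddle Functions to Programs

Call a saddle function $H$ on $[0,1]\times R$ **admissible**, with constants $0<L\le C$, if

- $H$ is $C$-Lipschitz in each variable, and $|H|\le C$ on $[0,1]\times[0,2]$; and
- every $H(\theta,\cdot)$ has slope $-L$ near $-\infty$ and slope $L$ near $+\infty$.

The function $f^{\rm out}+\varepsilon E[G]$ of Lemma 3.1 is admissible. Also, any saddle function $G$ on the unit square that is $L$-Lipschitz in each variable has the admissible extension

$$\hat G(\theta,k)=G(\theta,\bar k)+L|k-\bar k|,$$

where $\bar k$ is the point of $[0,1]$ nearest to $k$. The extension adds at most two breakpoints on a vertical line and leaves the maximum over horizontal lines unchanged.

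For admissible $H$ and $0<\eta\le1/(100C)$, put

$$W(\theta,k)=\theta-k+\eta H(\theta,k).\tag{3.3}$$

Its slopes in $\theta$, and the negatives of its slopes in $k$, lie in $[0.99,1.01]$.

**Lemma 3.2:** There is a program (P) in two variables, with $0.99\le d(x)\le1.01$, whose auxiliary value function is $W$.

**Proof:** Treat $n$ and $d$ as the variables. For a large constant $n_0$, impose

$$n\ge-n_0,\qquad|d-1|\le\eta L,\tag{3.4}$$

and $n-k_id\le W(\theta,k_i)$ for every grid value $k_i$. Each $W(\cdot,k_i)$ is a minimum of finitely many affine functions. So with $x=(n+n_0,d)$ the constraints have the form required in (P), and the feasible set is bounded.

For feasible $(n,d)$, the line $k\mapsto n-kd$ lies below $W(\theta,\cdot)$ at the grid values, and its slope lies between the extreme slopes of $W(\theta,\cdot)$. It therefore lies below $W(\theta,\cdot)$ everywhere. Conversely, every affine piece of $W(\theta,\cdot)$ gives a feasible $(n,d)$ once $n_0$ is large. Hence $w=W$. //

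For later use, let $v_\xi$ denote the value function when $n(x)$ is replaced by $n(x)+\xi$, and let $N(\xi)$ be its number of pieces.

**Lemma 3.3:** Suppose that an admissible $H$ has $\nu$ disjoint leaves of length at least $\lambda$, and that $\eta\le\lambda/(100C)$. For any program with auxiliary value function (3.3) and any $\xi\in[0,\lambda/8]$, the function $v_\xi$ has at least $m\nu$ breakpoints.

**Proof:** The graph of $v_\xi$ is the curve $W=-\xi$, which is continuous and strictly increasing. Since $|W(\theta,\theta+\xi)+\xi|\le\lambda/100$, we have $|v_\xi(\theta)-\theta-\xi|<\lambda/24$. In the rescaled coordinates $(\theta',k')$ of a leaf, the curve therefore satisfies $-\frac1{24}<k'-\theta'<\frac16$. Let $a\in[\frac14,\frac13]$ be a breakpoint of $\alpha$.

If the leaf carries the seed, the curve crosses $\theta'=a$ at a point with $0<k'<\frac12$. Near that point, $W$ is a bi-affine function minus a positive multiple of $\alpha(\theta')k'$. So $\partial_\theta W$ jumps while $\partial_kW$ is continuous.

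If the leaf carries the transpose, the curve crosses $k'=a$ at a point with $0<\theta'<\frac12$. There $\partial_kW$ jumps while $\partial_\theta W$ is continuous.

Neither derivative vanishes, so in both cases $v_\xi'=-\partial_\theta W/\partial_kW$ jumps. //

**Theorem 3.1:** For all integers $r,t\ge1$ there are programs in two variables, one of type $(5rt,2t)$ and one of type $(2t,5rt)$, with $N>r^t$.

**Proof:** Take $m=r$. For the first type with $t\ge2$, let $H=f^{\rm out}+\varepsilon E[G_{t-1}]$. It obeys the counts (3.2) and has $r^{t-1}$ disjoint leaves, so Lemmas 3.2 and 3.3 apply. For $t=1$, fix $d=1$ and bound $n\ge0$ above by a positive concave piecewise affine function of $\theta$ with $r$ breakpoints.

For the second type, let $H$ be the extension of the transpose of $G_t$. It has at most $2t$ pieces on horizontal lines and at most $r+(t-1)(5r-1)+3\le5rt$ on vertical lines. The same lemmas apply. //

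**Corollary 3.1:** With $s=\min(p,q)\ge2$, $S=\max(p,q)$ and $h=\lfloor s/2\rfloor$,

$$\max\Big\{\Big\lfloor\frac S{5h}\Big\rfloor^h,\ 2^{\lfloor s/10\rfloor}\Big\}\le N^*(p,q)\le\Big(\frac{49S}h\Big)^h.$$

In particular, $N^*=\Theta(S^{\lfloor s/2\rfloor})$ for each fixed $s$, and $\log N^*=\Theta(s\log(2S/s))$ with absolute constants.

**Proof:** The upper bound is Theorem 2.1. For the lower bounds, apply Theorem 3.1 with $(r,t)=(\lfloor S/(5h)\rfloor,h)$ and with $(r,t)=(2,\lfloor s/10\rfloor)$. The bounds are trivial if $r$ or $t$ is zero. For the last assertion, use the first lower bound when $S\ge10h$. Otherwise use the second, together with $N^*\ge2$. //

**Remarks:** (1) In Lemma 3.2, an objective with nonpositive weight on $n$ is maximized at one of the fixed corners $(-n_0,1\pm\eta L)$. Every other linear objective is a positive multiple of some $n-kd$. Thus in these examples *every* linear objective gives at most $p$ pieces as $\theta$ varies. Also, for large $n_0$, every feasible polygon has at most $q+2$ vertices.

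(2) Corollary 3.1 also holds for the number of quadratic pieces of $w(\theta,\theta)$, the value of a linear program whose objective and right-hand side move together. The diagonal meets each tile in an interval, and in the proof of Lemma 3.3 the sum $\partial_\theta W+\partial_kW$ also jumps along the diagonal.

## 4. A Formulation of Linear Size

The programs above have few variables but many constraints. Extra variables remove the need for most of the constraints.

**Theorem 4.1:** For every $t\ge1$ there is a program of type $(9t,2t+2)$ with $N>2^t$ that has $O(t)$ variables, $O(t)$ constraints, and rational coefficients of $O(t)$ bits each.

The proof uses Yannakakis' [16] passage from a nonnegative factorization of a slack matrix to a small formulation. The point is that both copies of $G_t$ inside $G_{t+1}$ can share one factorization.

**Proof:** Take $r=m=2$, $z_i=i/10$, and a fixed seed with rational data. Write $f=f^{\rm in}$, and let $f_i$ be its bi-affine formula on $I_i\times I_i$. If $i\ne j$, $\theta\in I_i$ and $k\in I_j$, then

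$$f_i(\theta,k)\le f(\theta,k)<f_j(\theta,k).$$

The first inequality is convexity in $k$. The second holds because the slope of the concave function $f(\cdot,k)$ drops strictly at both ends of $I_j$. So for some rational $\gamma>0$ we have $f_j-f_i\ge\gamma$ on $I_i\times I_j$ whenever $i\neq j$.

Let $\|G\|$ be the largest absolute coefficient in the bi-affine formulas of $G$. Then $\|E[G]\|\le C_0\|G\|$ for a constant $C_0$. Fix an integer $\beta\ge\max(2\|f\|,\|G_1\|)$. Fix one rational $\varepsilon>0$, at most $\min\{1/(2C_0),\gamma/(20\beta)\}$, for which Lemma 3.1 applies to all blocks that are $2\beta$-Lipschitz in each variable. By induction, this $\varepsilon$ serves at every stage of (3.1), and $\|G_t\|\le\beta$.

*The slack matrix.* We cover the unit square by a family $\mathcal R_t$ of rectangles $R$, on each of which $G_t$ has a bi-affine formula $g_R$. Let $\mathcal R_1$ consist of the tiles of the seed. Let $\mathcal R_{t+1}$ consist of a copy of $\mathcal R_t$ in each square $I_i\times I_i$, together with the cells of the grid of mesh $1/20$ outside these squares.

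The matrix $M_t$ has a row $(R,\theta)$ for each $R\in\mathcal R_t$ and each end $\theta$ of its horizontal range. It has a column $(R',k)$ for each $R'\in\mathcal R_t$ and each end $k$ of its vertical range. Its entries are

$$M_t(R,\theta;R',k)=g_{R'}(\theta,k)-g_R(\theta,k).$$

They are nonnegative, since $g_R\le G_t\le g_{R'}$ at $(\theta,k)$. We show that $M_t$ is a sum of $O(t)$ nonnegative matrices of rank one.

The cells outside the two squares give at most 800 rows and 800 columns of $M_{t+1}$, each costing one term. The remaining entries form four submatrices, with rows from copy $i$ and columns from copy $j$. Let $U_i(z)=l_i+z/10$ and $\tau=10(l_i-l_j)\in\{0,\pm5\}$. Indexed by the rows and columns of $M_t$, the entries of submatrix $(i,j)$ are

$$(f_j-f_i)(U_i\theta,U_jk)+\varepsilon\big[g_{R'}(\theta+\tau,k)-g_R(\theta,k-\tau)\big].$$

For $i=j$ this is $\varepsilon M_t$. For $i\ne j$ it is $\varepsilon M_t$ plus

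$$\big[(f_j-f_i)(U_i\theta,U_jk)-\gamma\big]+\Big[\frac\gamma2+\varepsilon\tau\,\partial_\theta g_{R'}(k)\Big]+\Big[\frac\gamma2+\varepsilon\tau\,\partial_kg_R(\theta)\Big].$$

The first bracket is a nonnegative bi-affine function on the unit square. Interpolating between $\theta=0$ and $\theta=1$ writes it as two nonnegative terms of rank at most one. The other two brackets are nonnegative because $10\varepsilon\beta\le\gamma/2$, and they depend only on the column and only on the row, respectively. The common part $\varepsilon M_t$ of all four submatrices needs no more terms than $M_t$ itself, since we can repeat each factor on both copies. Each stage therefore adds a bounded number of terms.

*The program.* Let $W$ be given by (3.3) with $H=\hat G_t$ and $L=2\beta$. The constant $C$ can be an integer independent of $t$. The leaves have length $\lambda=10^{1-t}$, and we take $\eta=\lambda/(100C)$. Adjoin the rectangles $[0,1]\times[-1,0]$ and $[0,1]\times[1,2]$, and now let $g_R$ denote the formula of $W$ on $R$. The slack matrix of $W$ is $\eta M_t$ with four more rows and four more columns. Hence

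$$g_{R'}(\theta,k)-g_R(\theta,k)=\sum_{l=1}^\rho X_l(R,\theta)\,Y_l(R',k),\qquad\rho=O(t),$$

with $X_l,Y_l\ge0$ and no $Y_l$ identically zero. Use variables $n,d$ and $\zeta_1,\dots,\zeta_\rho\ge0$, subject to (3.4) and

$$n-kd+\sum_l\zeta_lY_l(R',k)=g_{R'}(\theta,k)\qquad\text{for every column }(R',k).\tag{4.1}$$

The parameter $\theta$ appears only on the right, and it appears affinely.

A feasible point satisfies $n-kd\le g_{R'}(\theta,k)$ at both ends of the vertical range of each $R'$, and hence throughout that range. Thus $n-kd\le W(\theta,k)$ for $-1\le k\le2$, and by (3.4) for all $k$. This bounds $n$, and (4.1) then bounds $\zeta$.

Conversely, write $g_R=n_R(\theta)-kd_R(\theta)$. At either end $\theta$ of $R$, the point $(n_R(\theta),d_R(\theta),X(R,\theta))$ is feasible, provided $n_0$ is a sufficiently large constant. Interpolating between the two ends gives feasible points that attain $W$ throughout $R$. The points from the two adjoined rectangles also attain $W$ for $k<-1$ and $k>2$. So $w=W$. The type follows from (3.2), and Lemma 3.3 gives $N>2^t$.

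The equations (4.1) form a consistent linear system in the $\rho+3$ unknowns $(\theta,n,d,\zeta)$. At most $\rho+3$ of them imply the rest, and we keep only those. Finally, the coefficients of the $g_R$ and the corners of the rectangles arise from fixed rational data by $O(t)$ applications of fixed rational affine maps, followed by (3.3). They have $O(t)$ bits. So do the factors, whose entries are fixed polynomial expressions in such numbers, multiplied by $\eta$ and by powers of $\varepsilon$ of exponent at most $t$. //

This example can arise in a single step of the branch and bound procedure of [2]. Replace $\theta$ by $2x_0$, where $0\le x_0\le\frac12$ and $x_0$ is required to be an integer. Since $v$ is strictly increasing, the relaxation has $x_0=\frac12$. The branch $x_0\le0$ is solved by imposing $x_0\le\theta/2$ and lowering $\theta$ from 1 to 0. Because $W$ increases in $\theta$, the auxiliary value function is still $W$.

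Keeping the basis optimal throughout then takes at least $2^t$ basis changes. Moving $\theta$ with $k$ frozen, and then moving $k$, passes at most $11t$ breakpoints. This last count does not include degenerate pivots.

## 5. Perturbing the Numerator

The preceding examples require the graph of $v$ to pass through many small squares. Changing the constant $c_0$ moves the graph but leaves the tiles and the type unchanged. This suggests a smoothed analysis in the sense of Spielman and Teng [13], with only one random coefficient. The proof averages over level curves of $w$, as in the coarea formula.

Let $\sigma>0$ and $\kappa=d_{\max}/d_{\min}$. Let $\Lambda>0$ be a Lipschitz constant of $w(\cdot,k)$ valid for all $k$ between $\min v_0$ and $\max v_\sigma$. Any bound on the shadow prices $|\pi y|$ in this range will do.

**Theorem 5.1:** If (P) has type $(p,q)$ and $\xi$ is uniform on $[0,\sigma]$, then

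$$\mathbb E\,N(\xi)\le\Big\lceil\frac\Lambda\sigma\Big\rceil\,\big[\,q+2(1+\ln\kappa)\,p\,\big].$$

**Proof:** The graph of $v_\xi$ is the curve $w=-\xi$, which lies in $Z=\{-\sigma\le w\le0\}$. Consider the upper sides of the tiles, and their right sides other than those on $\theta=1$. Every point with $0<\theta<1$ is interior to a tile or lies on one of these sides.

Since $w$ is affine along a side, the curve meets each side at most once, except for finitely many $\xi$. Between consecutive meetings it stays in one tile. So $N(\xi)$ is almost surely at most one plus the number of sides met. A side $e$ is met with probability

$$\frac1\sigma\int_{e\cap Z}|\text{derivative of }w\text{ along }e|.$$

By Lemma 1.1, the upper sides have total length at most $q-1$. Their contribution to the expectation is at most $(q-1)\Lambda/\sigma$.

For the right sides, divide $[0,1]$ into $\lceil\Lambda/\sigma\rceil$ intervals of length at most $\sigma/\Lambda$. Fix one interval, and let $k_0$ be the minimum of $v_0$ on it. Then $0\le w(\theta,k_0)\le\sigma$ on the interval. Every point $(\theta,k)\in Z$ over the interval therefore has $k_0\le k\le k_0+2\sigma/d_{\min}$. Since $w(\theta,\cdot)$ is convex and decreasing, for $k>k_0$ we also have

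$$|\partial_kw(\theta,k)|\le\frac{w(\theta,k_0)-w(\theta,k)}{k-k_0}\le\frac{2\sigma}{k-k_0}.$$

Almost every horizontal line meets at most $p-1$ of the right sides. Those over this interval thus contribute at most

$$\frac{p-1}\sigma\int_0^{2\sigma/d_{\min}}\min\Big\{d_{\max},\frac{2\sigma}z\Big\}\,dz=2(p-1)(1+\ln\kappa).$$

Adding the contributions proves the theorem. //

For bounded $\kappa$, the order $(p+q)\Lambda/\sigma$ cannot be improved in general, whichever of $p$ and $q$ is the larger.

**Theorem 5.2:** Let $t\ge1$ and $m\ge10t$ be integers, let $\sigma=2^{-t-3}$, and let $(p,q)$ be $(2m,2t+2)$ or $(2t+2,2m)$. There is a program in two variables of type $(p,q)$, with $\kappa\le2$ and Lipschitz constant $\Lambda=2$, such that

$$N(\xi)>\frac{(p+q)\Lambda}{96\,\sigma}\qquad\text{for every }\xi\in[0,\sigma].$$

**Proof:** Take $r=2$ and a seed with $m$ breakpoints. Choose the nodes so that $I_1$ and $I_2$ both have length $\frac12(1-\frac1{2t})$. Then $G_t$ has $2^{t-1}$ disjoint leaves, each of length at least $\lambda=2^{-t}$. Let $H$ be the extension of $G_t$ or of its transpose, and take $\eta\le\lambda/(100C)$.

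By (3.2) and Lemma 3.2, we obtain a program with the stated type, $\kappa$ and $\Lambda$. Lemma 3.3 gives $N(\xi)>m2^{t-1}$ for $0\le\xi\le\lambda/8=\sigma$. Since $p+q\le3m$ and $\Lambda/\sigma=2^{t+4}$, the inequality follows. //

We have not determined the base of the exponential growth of $N^*(p,p)$, or whether the factor $\ln\kappa$ in Theorem 5.1 is necessary.
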